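\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\ep}{\epsilon}
\newcommand{\dt}{\delta}
\newcommand{\Sig}{\Sigma}
\newcommand{\Mt}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\one}{\mathtt{1}}
\newcommand{\two}{\mathtt{2}}
\newcommand{\three}{\mathtt{3}}
\newcommand{\kk}{\mathtt{k}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXPSPACE}{\mathsf{EXPSPACE}}
\DeclareMathOperator{\CC}{CC}
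\DeclareMathOperator{\PObs}{PObs}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\Al}{Al}

\title{Order-2 bygone-profile opacity of labeled finite-state automata:\\ a dichotomy for regular patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}
An agent observing a finite-state automaton has, in hindsight, a state estimate for every past instant. The sizes of these estimates, counted up to a fixed threshold, form a word, which we call the agent's profile. We study the property that a second agent can never be sure that this profile belongs to a fixed regular language $R$. For every such $R$, verification is either in $\PSPACE$ or $\EXPSPACE$-complete, and a closure condition on $R$, testable in polynomial time from a deterministic automaton for $R$, decides which. In the first case verification is $\PSPACE$-complete if $R$ and its complement are both infinite. For example, the problem is $\PSPACE$-complete for ``exactly two candidate states at every instant'' and $\EXPSPACE$-complete for ``at least two candidate states at every instant''.

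\tableofcontents

\section{Introduction}

Let a \emph{finite-state automaton} (FSA) $G$ be observed by two \emph{agents} $A_1$ and $A_2$, each through its own labeling function. Both know $G$, and $A_2$ also knows how $A_1$ observes. Zhang \cite{Zhang26} calls $G$ \emph{order-$2$ bygone-state opaque} if $A_2$ can never point to an instant and be sure that $A_1$, in hindsight, has determined the state at that instant, and verifies this property in doubly exponential time.

This property treats the instants one at a time. An automaton can satisfy it while $A_2$ is sure that $A_1$ has determined the state at \emph{some} instant, without being able to say which (Example~\ref{ex:some}). We therefore ask: \emph{for which statements about $A_1$'s knowledge of the whole past can one verify in polynomial space that $A_2$ is never sure of them?} We record the sizes of all of $A_1$'s bygone-state estimates, up to a threshold $k$, in a word called the \emph{profile}. A statement is then a regular language $R$ of profiles, called a \emph{pattern}.

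High-order opacity was introduced in \cite{Cui22}. The general frameworks closest to ours are \cite{ZHGS24,Cui24}. There the knowledge of $A_1$ is a predicate on its current-state estimate, and for two agents there are doubly exponential algorithms in general and singly exponential ones in special cases. For one agent, the absence of singleton bygone-state estimates is known as infinite-step anonymity; see \cite{Anon26}. Haase and Pi\'orkowski \cite{HP23} proved that emptiness after one universal projection of a nondeterministic automaton is $\EXPSPACE$-complete, and a variant of this fact is the starting point of our lower bound. To our knowledge, patterns in the sequence of bygone-state estimates of another agent have not been studied.

The main result is Theorem~\ref{thm:main}, which answers the question for every fixed $k$ and every fixed regular $R$. Verification is in $\PSPACE$ if $R$ is \emph{stable} in the sense of Definition~\ref{def:stable}, and it is $\EXPSPACE$-complete otherwise. The upper bound cannot in general be obtained by replacing $A_1$'s observer with a nondeterministic automaton of polynomial size, because for some stable patterns no such automaton exists (Remark~\ref{rem:nonfa}). We show instead that each state of a doubly exponential observer can be pruned to polynomial size. The pruning is in the spirit of representative families \cite{Monien85,FLPS16}, and its analysis uses the polynomial method for set systems with restricted intersections \cite{BF92}.

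\section{Preliminaries}

\subsection{Notation}

We write $\llb i,j\rrb$ for $\{i,i+1,\dots,j\}$ and $\subset$ for non-strict inclusion. For an alphabet $\Sig$, the sets of all words and of nonempty words are $\Sig^*$ and $\Sig^+$, and $\ep$ is the empty word. Numbers used as letters are set in typewriter font, so $\two^c$ is a word of length $c$. Two words $w\in\Gamma^*$ and $\mu\in\Delta^*$ of equal length form a word $(w,\mu)$ over $\Gamma\times\Delta$. DFA and NFA stand for deterministic and nondeterministic finite automaton with final states. By Savitch's theorem \cite{Savitch70}, nondeterminism does not enlarge $\PSPACE$ or $\EXPSPACE$; we use this freely.

\subsection{Labeled finite-state automata}

An FSA is a tuple $G=(Q,E,\dt,Q_0)$ with finite sets $Q$ of states and $E$ of events, a transition function $\dt:Q\times E\to2^Q$, extended to $Q\times E^*$ as usual, and a nonempty set $Q_0\subset Q$ of initial states. Throughout, $n=|Q|$. We write $q\xrightarrow{s}q'$ if $q'\in\dt(q,s)$. The event sequences of runs that start in $Q_0$ are the \emph{traces}, and they form the language $L(G)$.

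Agent $A_i$ has a labeling function $\ell_i:E\to\Sig_i\cup\{\ep\}$, extended to words letter by letter. Its \emph{observations} are the words of $\ell_i(L(G))$. Its \emph{current-state} and \emph{bygone-state estimates} are
\begin{align*}
\Mt_i(\gamma)&=\{q\mid q_0\xrightarrow{s}q\text{ for some }q_0\in Q_0\text{ and }s\text{ with }\ell_i(s)=\gamma\},\\
\Mt_i(\gamma,\gamma\zeta)&=\Mt_i(\gamma)\cap\mathcal{B}_i(\zeta),
\end{align*}
where $\mathcal{B}_i(\zeta)$ is the set of states from which some run has label $\zeta$ under $\ell_i$. This two-sided form of the estimate is due to Yin and Lafortune \cite{YL17}.

\subsection{The concurrent composition}

We need one case of the concurrent composition of Zhang and Giua \cite{ZG20}. Let $D$ be an FSA with event set $\Sig_1$. The FSA $\CC(G,D)$ has event set $E$. Its states are the pairs of a state of $G$ and a state of $D$, and its initial states are the pairs of initial states. It has a transition $(q,z)\xrightarrow{e}(q',z')$ whenever $q\xrightarrow{e}q'$ in $G$ and $z\xrightarrow{\ell_1(e)}z'$ in $D$; for $\ell_1(e)=\ep$ the latter means $z'=z$. It generates $\{s\in L(G)\mid\ell_1(s)\in L(D)\}$.

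\subsection{Two hard problems}

\begin{fact}[\cite{MS72}]\label{fact:univ}
Deciding whether an NFA over an alphabet $\Gamma$ accepts all of $\Gamma^*$ is $\PSPACE$-hard.
\end{fact}

A \emph{tiling instance} consists of a finite set $T$, relations $\mathrm{Hor},\mathrm{Ver}\subset T\times T$, tiles $\tau_{\rm in},\tau_{\rm fin}\in T$, and an integer $g\ge1$ in unary. A \emph{tiling} is a matrix over $T$ with $2^g$ columns and at least one row, whose top left entry is $\tau_{\rm in}$, whose bottom right entry is $\tau_{\rm fin}$, and whose horizontally and vertically adjacent entries are related by $\mathrm{Hor}$ and $\mathrm{Ver}$, respectively.

\begin{fact}[{see \cite[Lemma~3.3]{HP23}}]\label{fact:tiling}
Deciding whether a tiling instance has a tiling is $\EXPSPACE$-hard.
\end{fact}

\section{Order-2 bygone-profile opacity}

\subsection{Formulation}

Fix a threshold $k\ge2$. The \emph{instants} of a word $\gamma=a_1\dots a_m\in\Sig_1^*$ are $0,\dots,m$. Put $X_t(\gamma)=\Mt_1(a_1\dots a_t,\gamma)$. The \emph{profile} of $\gamma$ is
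\[
\kappa(\gamma)=\kappa_0\dots\kappa_m,\qquad\kappa_t=\min\{k,|X_t(\gamma)|\}.
\]
If $\gamma$ is an observation, then $\kappa(\gamma)\in\llb1,k\rrb^+$. A further label can shrink all earlier estimates, so $\kappa(\gamma)$ need not be a prefix of $\kappa(\gamma a)$.

A \emph{pattern} is a regular language $R\subset\llb1,k\rrb^+$. We fix a complete DFA $\Pcal$ for $R$, with state set $P$. Complements of patterns are taken in $\llb1,k\rrb^+$.

\begin{definition}[order-$2$ bygone-profile opacity]\label{def:opaque}
An \emph{alibi} for $\alpha\in\Sig_2^*$ is a trace $s\in L(G)$ with $\ell_2(s)=\alpha$ and $\kappa(\ell_1(s))\notin R$. The FSA $G$ is \emph{$R$-opaque} with respect to $A_1$ and $A_2$ if every observation of $A_2$ has an alibi.
\end{definition}

Thus $G$ is $R$-opaque when $A_2$ can never be sure that $A_1$'s profile lies in $R$. In the verification problem, $k$ and $R$ are fixed and the input is $(G,\ell_1,\ell_2)$.

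\begin{example}\label{ex:some}
Let $k=2$ and let $R_{\rm some}$ consist of the words that contain $\one$. The property of \cite{Zhang26} requires that for each trace $s_1s_2$ with $|\Mt_1(\ell_1(s_1),\ell_1(s_1s_2))|=1$ there be a trace $s_3s_4$ with $\ell_2(s_3)=\ell_2(s_1)$, $\ell_2(s_4)=\ell_2(s_2)$, and $|\Mt_1(\ell_1(s_3),\ell_1(s_3s_4))|>1$. This follows from $R_{\rm some}$-opacity, by splitting an alibi for $\ell_2(s_1s_2)$.

The converse fails. Take $Q_0=\{0,3,4\}$ and the transitions
\[
0\xrightarrow{a}1,\qquad0\xrightarrow{a}2,\qquad3\xrightarrow{b}5,\qquad4\xrightarrow{b}5.
\]
Let $A_1$ observe and distinguish $a$ and $b$, and let $A_2$ observe both as $\sigma$. The estimate is a singleton only for $(s_1,s_2)=(\ep,a)$ and $(b,\ep)$, and these are matched by $(s_3,s_4)=(\ep,b)$ and $(a,\ep)$. But $\kappa(a)=\one\two$ and $\kappa(b)=\two\one$, so $\sigma$ has no alibi.
\end{example}

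\begin{definition}\label{def:stable}
Let $c\ge1$ and let $\kappa,\kappa'\in\llb1,k\rrb^+$ have the same length. We call $\kappa'$ a \emph{$c$-raise} of $\kappa$ if there is an interval $I$ of positions such that
\begin{enumerate}[(a)]
\item $\kappa'_t=\kappa_t$ for $t\notin I$, and $\kappa'_t\ge\min\{k,\kappa_t+1\}$ for $t\in I$;
\item $\kappa'_t=k$ at $c$ consecutive positions of $I$.
\end{enumerate}
The pattern $R$ is \emph{$c$-stable} if no $c$-raise of a word outside $R$ lies in $R$. It is \emph{stable} if it is $c$-stable for some $c$.
\end{definition}

Intuitively, a pattern is stable if an alibi remains an alibi when $A_1$ gets additional candidate states throughout an interval, provided that the threshold is reached on a long part of this interval.

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and a regular pattern $R\subset\llb1,k\rrb^+$.
\begin{enumerate}[(i)]
\item If $R$ is stable, then verifying $R$-opacity is in $\PSPACE$. It is $\PSPACE$-complete if, in addition, $R$ and its complement are both infinite.
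\item If $R$ is not stable, then verifying $R$-opacity is $\EXPSPACE$-complete.
\item $R$ is stable if and only if it is $|P|^2$-stable. This can be decided in polynomial time from the DFA $\Pcal$.
\end{enumerate}
\end{theorem}

Since $\PSPACE\ne\EXPSPACE$ by the space hierarchy theorem, stability is necessary and sufficient for verification in polynomial space. The upper bounds are proved in Section~\ref{sec:ver}, and the remaining claims in Section~\ref{sec:low}.

\subsection{Verification}\label{sec:ver}

The construction has four steps. Step~1 shows that $2k$ states per instant suffice to realize a profile. Step~2 builds a deterministic automaton that keeps track of profiles. Step~3 derives a polynomial bound from stability, and Step~4 turns this bound into an algorithm.

\subsubsection{Step 1}

For $a\in\Sig_1$, write $q\Rightarrow_aq'$ if $q\xrightarrow{s}q'$ for some $s$ with $\ell_1(s)=a$. This relation is computable in polynomial time. A \emph{track} of $\gamma=a_1\dots a_m$ is a sequence $q_0,\dots,q_m$ with $q_0\in\Mt_1(\ep)$ and $q_{t-1}\Rightarrow_{a_t}q_t$ for $t\in\llb1,m\rrb$. By cutting runs into pieces with one label each, and by concatenating such pieces, one sees that $X_t(\gamma)$ is the set of states at instant $t$ of the tracks of $\gamma$.

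A \emph{bundle} of $\gamma$ is a sequence $H=(H_0,\dots,H_m)$ of subsets of $Q$ such that $H_0\subset\Mt_1(\ep)$ and, for $t\in\llb1,m\rrb$, every state of $H_{t-1}$ has an $\Rightarrow_{a_t}$-successor in $H_t$ and every state of $H_t$ has an $\Rightarrow_{a_t}$-predecessor in $H_{t-1}$. Equivalently, $H$ is the union, instant by instant, of a possibly empty set of tracks. Bundles are ordered by inclusion at each instant, and $X(\gamma)=(X_t(\gamma))_t$ is the largest one. The profile $\kappa(H)$ has the letters $\min\{k,|H_t|\}$.

We borrow the notion of an ear from graph theory \cite{Diestel}. An \emph{ear} of $H$ with \emph{span} $\llb x,y\rrb\subset\llb0,m\rrb$ is a sequence $q_x,\dots,q_y$ such that
\begin{itemize}
\item $q_t\notin H_t$ for $x\le t\le y$, and $q_{t-1}\Rightarrow_{a_t}q_t$ for $x<t\le y$;
\item either $x=0$ and $q_0\in\Mt_1(\ep)$, or $q_x$ has an $\Rightarrow_{a_x}$-predecessor in $H_{x-1}$;
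\item either $y=m$, or $q_y$ has an $\Rightarrow_{a_{y+1}}$-successor in $H_{y+1}$.
\end{itemize}
Adding ears to a bundle gives a bundle. Conversely, if $H\subset H'$ are bundles and $q\in H'_t\setminus H_t$, then some ear of $H$ inside $H'$ passes through $q$ at instant $t$. To find it, take a track in $H'$ through $q$ and keep its maximal stretch around $t$ that avoids $H$.

\begin{lemma}\label{lem:narrow}
Every bundle $H'$ contains a bundle $H$ with $\kappa(H)=\kappa(H')$ and $|H_t|\le2k$ for all $t$.
\end{lemma}

\begin{proof}
Start with the empty bundle $H$ and perform $k$ rounds. In each round, choose an inclusion-minimal family of ears of $H$ inside $H'$ whose spans cover $\{t\mid H_t\ne H'_t\}$, and add these ears to $H$. Among three intervals with a common point, one is contained in the union of the other two. By minimality, therefore, each instant lies in at most two of the spans. After $j$ rounds we have $\min\{j,|H'_t|\}\le|H_t|\le2j$ for all $t$. Take $j=k$.
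\end{proof}

\subsubsection{Step 2}

For $B\subset Q$, let $X(\gamma,B)$ be the union of the tracks of $\gamma$ that end in $B$, and let $\kappa(\gamma,B)$ be its profile. Then $\kappa(\gamma)=\kappa(\gamma,Q)$. The letter $\mathtt{0}$ can now occur, and we let $\Pcal$ ignore it. Put $\Pre_a(B)=\{q\mid q\Rightarrow_aq'\text{ for some }q'\in B\}$. The definition of a track gives
\begin{align}
X_t(\gamma,B)&=\bigcup_{q\in B}X_t(\gamma,\{q\}),\label{eq:union}\\
\kappa(\gamma a,B)&=\kappa(\gamma,\Pre_a(B))\text{ followed by the letter }\min\{k,|\Mt_1(\gamma a)\cap B|\}.\label{eq:step}
\end{align}

\begin{definition}
The \emph{summary} $z_\gamma$ of $\gamma\in\Sig_1^*$ consists of
\begin{enumerate}[(1)]
\item the set $\Mt_1(\gamma)$;
\item for each $B$ with $|B|\le2k$, the state of $\Pcal$ after reading $\kappa(\gamma,B)$;
\item for all $B,B'$ with $|B|,|B'|\le2k+1$, one bit telling whether $\kappa(\gamma,B)=\kappa(\gamma,B')$.
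\end{enumerate}
\end{definition}

A summary has $O(n^{4k+2})$ bits, whatever the length of $\gamma$.

\begin{theorem}\label{thm:summary}
For fixed $k$ and $R$, in time polynomial in the size of $(G,\ell_1)$ one can compute $z_\ep$, compute $z_{\gamma a}$ from $z_\gamma$ and $a$, and decide from $z_\gamma$ whether an observation $\gamma$ satisfies $\kappa(\gamma)\in R$.
\end{theorem}

\begin{proof}
The summary $z_\ep$ is obtained from $\kappa(\ep,B)=\min\{k,|\Mt_1(\ep)\cap B|\}$.

Now fix $\gamma$, of length $m$. Call $C\subset B$ a \emph{core} of $B$ if $|C|\le2k$ and $\kappa(\gamma,C)=\kappa(\gamma,B)$. Every $B$ has a core. Indeed, apply Lemma~\ref{lem:narrow} to $X(\gamma,B)$ and take $C=H_m$. Then $H\subset X(\gamma,C)\subset X(\gamma,B)$, so the three profiles coincide.

A set $C\subset B$ with $|C|\le2k$ is a core if and only if
\begin{equation}\label{eq:core}
\kappa(\gamma,C\cup\{q\})=\kappa(\gamma,C)\quad\text{for all }q\in B.
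\end{equation}
Necessity follows from $X(\gamma,C)\subset X(\gamma,C\cup\{q\})\subset X(\gamma,B)$. For sufficiency, consider an instant $t$. If $|X_t(\gamma,C)|\ge k$, then both profiles have the letter $\kk$ at $t$. Otherwise \eqref{eq:core} gives $X_t(\gamma,\{q\})\subset X_t(\gamma,C)$ for all $q\in B$, and so $X_t(\gamma,B)=X_t(\gamma,C)$ by \eqref{eq:union}.

Condition \eqref{eq:core} can be read from item (3), so a core of any $B$ is found by trying polynomially many sets $C$. By passing to cores, we can compute items (2) and (3) for sets of \emph{arbitrary} size. The choice $B=Q$ decides whether $\kappa(\gamma)\in R$. Finally, $\Mt_1(\gamma a)$ is the set of $\Rightarrow_a$-successors of $\Mt_1(\gamma)$, and \eqref{eq:step} yields items (2) and (3) of $z_{\gamma a}$.
\end{proof}

Hence the summaries are the states of a complete deterministic FSA over $\Sig_1$, with initial state $z_\ep$ and transitions $z_\gamma\cdot a=z_{\gamma a}$. We call it the \emph{profile observer} $\PObs$. The summary of an observation $\gamma$ is \emph{safe} if $\kappa(\gamma)\notin R$.

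\subsubsection{Step 3}

The next theorem is the only place in the upper bound where stability is used.

\begin{theorem}\label{thm:diag}
Let $R$ be $c$-stable. Let $\gamma_1,\dots,\gamma_N,\zeta_1,\dots,\zeta_N\in\Sig_1^*$ be such that every $\gamma_i\zeta_j$ is an observation of $A_1$ and
\[
\kappa(\gamma_i\zeta_j)\notin R\iff i=j.
\]
Then $N\le N_0:=|P|\,(|\Sig_1|+1)^c\,(n+1)^{3kc}$.
\end{theorem}

\begin{proof}
Number the instants of $\gamma_i\zeta_j$ from $-|\gamma_i|$ to $|\zeta_j|$, so that the two factors meet at instant $0$. Write $X^{ij}=X(\gamma_i\zeta_j)$. For each $i$, Lemma~\ref{lem:narrow} gives a bundle $H^i\subset X^{ii}$ with the same profile as $X^{ii}$ and at most $2k$ states at each instant. Equality of the profiles implies
\begin{equation}\label{eq:tight}
|H^i_t|<k\implies X^{ii}_t=H^i_t.
\end{equation}
In particular, an instant $t$ with $|H^i_t|<k$ lies in the span of no ear of $H^i$.

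Let $d_i=\min\{c-1,|\zeta_i|\}$. The \emph{type} of $i$ consists of the prefix of $\zeta_i$ of length $d_i$, the sets $H^i_0,\dots,H^i_{d_i}$, and the state of $\Pcal$ after reading $\kappa(H^i)$ up to and including instant $0$. There are at most $|P|(|\Sig_1|+1)^c(n+1)^{2kc}$ types. So it suffices to show that the set $J$ of indices of one type has at most $(n+1)^{c(k-2)}$ elements. We may assume $|J|\ge2$. Write $d$ for the common value of $d_i$, and $h_t$ for the common value of $|H^i_t|$, where $i\in J$ and $t\in\llb0,d\rrb$.

\medskip\noindent\emph{Claim.} We have $d=c-1$, and for all distinct $i,j\in J$ there is $t\in\llb0,c-1\rrb$ with $h_t<|X^{ij}_t|<k$.

\medskip
Let $H$ agree with $H^i$ at the instants $t\le0$ and with $H^j$ at the instants $t\ge0$. Since $H^i_0=H^j_0$, this is a bundle of $\gamma_i\zeta_j$, and all its sets are nonempty. It agrees with $H^i$ even up to instant $d$. On $\kappa(H)$ and on $\kappa(H^j)$, the DFA $\Pcal$ is in the same state after instant $0$ and reads the same letters afterwards. Hence $\kappa(H)\notin R$, whereas $\kappa(X^{ij})\in R$.

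Call an instant $t$ \emph{changed} if these two profiles differ at $t$. Such instants exist, and each satisfies $|H_t|<k$ and $X^{ij}_t\ne H_t$. For each changed $t$, choose an ear of $H$ whose span $\llb x,y\rrb$ contains $t$. We show that this span contains $\llb0,c-1\rrb$.
\begin{itemize}
\item Suppose $x>0$. The conditions defining the ear then involve only letters of $\zeta_j$ and instants $\ge0$. So it is also an ear of the bundle $H^j$ of $\gamma_j\zeta_j$. This contradicts \eqref{eq:tight}.
\item Suppose $y<c-1$. If $y<|\zeta_j|$, then $y+1\le d$, and the conditions defining the ear involve only letters and instants up to $d$. If $y=|\zeta_j|$, then $d<c-1$, so $\zeta_i=\zeta_j$ and $H=H^i$. In both cases it is also an ear of the bundle $H^i$ of $\gamma_i\zeta_i$. This again contradicts \eqref{eq:tight}.
\end{itemize}
Thus $x\le0$ and $y\ge c-1$, and in particular $d=c-1$.

The union $I$ of the chosen spans is therefore an interval. It contains $\llb0,c-1\rrb$ and all changed instants, and $X^{ij}_t\ne H_t$ for all $t\in I$. So $\kappa=\kappa(H)$ and $\kappa'=\kappa(X^{ij})$ satisfy condition (a) of Definition~\ref{def:stable}. Since $R$ is $c$-stable, condition (b) must fail. Hence $|X^{ij}_t|<k$ for some $t\in\llb0,c-1\rrb$, and $|X^{ij}_t|>h_t$ because $t\in I$. This proves the claim.

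\medskip
Consider the real $J\times J$ matrix
\[
W_{ij}=\prod_{t=0}^{c-1}\ \prod_{h_t<r<k}\bigl(|X^{ij}_t|-r\bigr),
\]
where $r$ ranges over integers. Its off-diagonal entries vanish by the claim. Its diagonal entries do not vanish, because $h_t<k$ implies $|X^{ii}_t|=h_t$ by \eqref{eq:tight}. So $W$ has rank $|J|$.

On the other hand, fix $t\in\llb0,c-1\rrb$ and write $\zeta_j=\omega\zeta'_j$, where $\omega$ is the prefix of length $t$ common to all $j\in J$. Then
\[
X^{ij}_t=\Mt_1(\gamma_i\omega)\cap\mathcal{B}_1(\zeta'_j).
\]
Hence $|X^{ij}_t|$ is the scalar product of two vectors in $\{0,1\}^n$, one depending only on $i$ and the other only on $j$. Each matrix $(|X^{ij}_t|-r)_{i,j}$ thus has rank at most $n+1$. Since $h_t\ge1$, the matrix $W$ is the entrywise product of at most $c(k-2)$ such matrices. The rank of an entrywise product is at most the product of the ranks, and the empty product is the all-ones matrix. Therefore $|J|\le(n+1)^{c(k-2)}$.
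\end{proof}

\subsubsection{Step 4}

Let $\Ccal=\CC(G,\PObs)$, labeled by $\ell_2$. Every reachable state of $\Ccal$ has the form $(q,z_\gamma)$ with $q\in\Mt_1(\gamma)$. Call it \emph{safe} if $z_\gamma$ is safe. For a set $Y$ of reachable states, put
\[
\Al(Y)=\{\beta\in\Sig_2^*\mid\text{some run of $\Ccal$ with label $\beta$ leads from $Y$ to a safe state}\}.
\]
Then $\Al(Y\cup Y')=\Al(Y)\cup\Al(Y')$. For $Y_0=Q_0\times\{z_\ep\}$, the set $\Al(Y_0)$ consists of the words that have an alibi. The powerset construction on $\Ccal$ is the analogue of the order-$2$ observer of \cite{ZHGS24}, and its states can be exponentially large sets. We prune these sets as we go.

Call $(q,z)\in Y$ \emph{essential} if there is a run of $G$ from $q$, with label $\zeta$ under $\ell_1$, such that $z\cdot\zeta$ is safe and $z'\cdot\zeta$ is not safe for any other $(q,z')\in Y$.

\begin{lemma}\label{lem:prune}
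Deleting one inessential element from $Y$ does not change $\Al(Y)$. If $R$ is $c$-stable and all elements of $Y$ are essential, then $|Y|\le nN_0$.
\end{lemma}

\begin{proof}
If a run of $\Ccal$ leads from an inessential $(q,z)$ to a safe state, then the same run of $G$ leads from some other $(q,z')\in Y$ to a safe state. This proves the first statement.

For the second, fix $q$ and let $(q,z_{\gamma_1}),\dots,(q,z_{\gamma_N})$ be the elements of $Y$ with first component $q$. Let $\zeta_j$ witness that the $j$-th of them is essential. Every $\gamma_i\zeta_j$ is an observation, because $q\in\Mt_1(\gamma_i)\cap\mathcal{B}_1(\zeta_j)$, and its summary is safe if and only if $i=j$. Theorem~\ref{thm:diag} gives $N\le N_0$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every fixed regular pattern $R$, verifying $R$-opacity is in $\EXPSPACE$. If $R$ is stable, it is in $\PSPACE$.
\end{theorem}

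\begin{proof}
The following nondeterministic procedure searches for an observation without an alibi. It starts with $U=\Mt_2(\ep)$ and $Y=Y_0$, and repeats three instructions.
\begin{enumerate}[(1)]
\item If $\ep\notin\Al(Y)$, report a violation.
\item Guess $b\in\Sig_2$. Replace $U$ by the set of states that $G$ can reach from $U$ by a run with label $b$ under $\ell_2$. Abort if this set is empty.
\item Start with $Y'=\emptyset$ and go through all pairs of a state of $G$ and a bit string of the length of a summary. If the pair can be reached in $\Ccal$ from $Y$ by a run with label $b$, insert it into $Y'$, and then delete inessential elements of $Y'$ one at a time until none remains. Finally replace $Y$ by $Y'$.
\end{enumerate}
By Lemma~\ref{lem:prune}, instruction (3) replaces $\Al(Y)$ by $\{\beta\mid b\beta\in\Al(Y)\}$. So after $\alpha$ has been guessed, $U=\Mt_2(\alpha)$ is nonempty, and $\ep\in\Al(Y)$ holds exactly when $\alpha$ has an alibi. Thus a violation can be reported if and only if $G$ is not $R$-opaque.

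The procedure makes three kinds of tests: whether $\ep\in\Al(Y)$, whether a pair can be reached, and whether an element is essential. Each is carried out by guessing a run of $G$ transition by transition and updating copies of the stored summaries by Theorem~\ref{thm:summary}. By Savitch's theorem, each can be done deterministically in space polynomial in the input size, $|Y|$, and $|Y'|$.

The sets $Y$ and $Y'$ always have at most exponentially many elements. If $R$ is $c$-stable, then by Lemma~\ref{lem:prune} they never have more than $nN_0+1$ elements, which is polynomial because $k$, $c$, and $|P|$ are constants. Savitch's theorem and closure under complement finish the proof.
\end{proof}

\subsection{Lower bounds}\label{sec:low}

We first put instability into a periodic form.

\begin{lemma}\label{lem:pump}
Suppose $R$ is not $|P|^2$-stable. Then there are words $u,u',y,v,v'\in\llb1,k\rrb^+$ with $|u|=|u'|$ and $|v|=|v'|$ such that
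\[
uy^jv\notin R\quad\text{and}\quad u'\kk^{j|y|}v'\in R\qquad\text{for all }j\ge0.
\]
Moreover, $\kappa=uyv$ and $\kappa'=u'\kk^{|y|}v'$ satisfy condition (a) of Definition~\ref{def:stable} for an interval $I$ that contains the last position of $u$ and the first position of $v$.
\end{lemma}

\begin{proof}
Take a word outside $R$ and a $|P|^2$-raise of it that lies in $R$, and run $\Pcal$ on both in parallel. The $|P|^2$ positions in condition (b) have $|P|^2+1$ boundaries, so the same pair of states occurs at two of them. Cutting there writes the two words as $u_0yv_0$ and $u'_0\kk^{|y|}v'_0$, where the middle factors can be repeated without affecting acceptance. Put $u=u_0y$, $v=yv_0$, $u'=u'_0\kk^{|y|}$, and $v'=\kk^{|y|}v'_0$.
\end{proof}

In this situation $u'\kk^{c|y|}v'$ is a $c$-raise of $uy^cv$ for every $c$, so $R$ is not stable. Failure of $|P|^2$-stability is a reachability question in the product of two copies of $\Pcal$, a flag (before, inside, or after $I$), and a counter up to $|P|^2$. This proves Theorem~\ref{thm:main}(iii).

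The next lemma is an equal-length variant of the hardness result of \cite{HP23}. Its proof is the standard encoding of tilings by addresses, which we include for completeness. For an NFA $\Ncal$ over $\Gamma\times\Delta$, call $w\in\Gamma^+$ \emph{good} if $\Ncal$ accepts $(w,\mu)$ for every $\mu\in\Delta^{|w|}$.

\begin{lemma}\label{lem:good}
From a tiling instance one can compute in polynomial time an NFA $\Ncal$ that has no good word if there is no tiling, and has good words of all sufficiently large lengths otherwise.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the disjoint union of $T$ and $\{0,1,\bot\}$. A \emph{cell} is a $g$-bit address, least significant bit first, followed by a tile. A \emph{code} lists the cells of a tiling row by row, with the column numbers $0,\dots,2^g-1$ as addresses, and ends with any number of letters $\bot$. A word is a code if and only if it satisfies the following conditions.
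\begin{itemize}
\item[$(C_0)$] It is a nonempty sequence of cells followed by letters $\bot$. The first cell has the all-zero address and tile $\tau_{\rm in}$, and the last has the all-one address and tile $\tau_{\rm fin}$. Consecutive cells respect $\mathrm{Hor}$ unless the first of them has the all-one address.
\item[$(C_i)$] (For $i\in\llb1,g\rrb$.) Consecutive addresses differ in bit $i$ exactly when all lower bits of the first of them are $1$.
\item[$(V)$] Cells with equal addresses in consecutive rows respect $\mathrm{Ver}$. Here a row ends at each all-one address.
\end{itemize}
Each of $(C_0),\dots,(C_g)$ can be checked by a DFA of polynomial size.

Let $\Delta=\llb0,g\rrb\cup\{\circ,\bullet\}$. If $\mu$ starts with $i\in\llb0,g\rrb$, then $\Ncal$ accepts $(w,\mu)$ exactly when $w$ satisfies $(C_i)$. Otherwise, call a cell \emph{marked} if $\mu$ has $\bullet$ at its first position. In this case $\Ncal$ accepts unless exactly two cells are marked, they lie in consecutive rows, they violate $\mathrm{Ver}$, and their addresses are equal. Polynomially many states suffice, since $\Ncal$ can guess a bit in which the addresses differ. The good words are exactly the codes.
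\end{proof}

In the reductions, every transition has its own event, so we specify only its two labels. For $\lambda=\lambda_0\dots\lambda_m\in\llb1,k\rrb^+$ with $m\ge1$, a \emph{$\lambda$-chain} consists of $m+1$ layers of new states, with $\lambda_t$ states in layer $t$. The states of layer $0$ are initial, and there is a transition from each state to each state of the next layer. These transitions are unobservable to $A_2$, and for $A_1$ they all carry one label $a$ that is used nowhere else. Then $\kappa(a^m)=\lambda$. This remains true if we add self-loops that are unobservable to $A_1$.

\begin{theorem}\label{thm:exphard}
If a regular pattern $R$ is not stable, then verifying $R$-opacity is $\EXPSPACE$-hard.
\end{theorem}

\begin{proof}
Take $\kappa=uyv$, $\kappa'=u'\kk^{|y|}v'$, and $I$ from Lemma~\ref{lem:pump}, and take $\Ncal$ from Lemma~\ref{lem:good}. Say that each position of $uyv$ is \emph{followed} by the next one, and that the last position of $y$ is also followed by the first position of $y$.

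\emph{States.} At each position $\pi$, the FSA $G$ has $\kappa_\pi$ \emph{main} states. At the positions $\pi\in I$ it also has \emph{side} states: $k$ copies of each state of $\Ncal$ if $\pi$ lies in $y$, and $\max\{1,\kappa'_\pi-\kappa_\pi\}$ states otherwise. All states at the first position are initial.

\emph{Labels.} A transition into a position $\pi'$ of $u$ or $v$ has label $\pi'$ for both agents. A transition into a position of $y$ has some label $(x,\xi)\in\Gamma\times\Delta$ for $A_1$, and then it has label $x$ for $A_2$.

\emph{Transitions.} Let $\pi$ be followed by $\pi'$.
\begin{enumerate}[(1)]
\item Each main state at $\pi$ has transitions, with all permitted labels, to each main state at $\pi'$.
\item If $\pi\notin I$ and $\pi'\in I$, each main state at $\pi$ has a transition to each side state at $\pi'$. If $\pi\in I$ and $\pi'\notin I$, each side state at $\pi$ has a transition to each main state at $\pi'$.
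\item If $\pi,\pi'\in I$ and neither lies in $y$, each side state at $\pi$ has a transition to each side state at $\pi'$.
\item Let $\pi'$ lie in $y$, and let $r\xrightarrow{(x,\xi)}r'$ be a transition of $\Ncal$. Each copy of $r'$ at $\pi'$ is entered with label $(x,\xi)$ from each copy of $r$ at $\pi$ if $\pi$ lies in $y$, and from each side state at $\pi$ if $\pi$ lies in $u$ and $r$ is initial.
\item If $\pi$ lies in $y$ and $\pi'$ in $v$, each copy at $\pi$ of a final state of $\Ncal$ has a transition to each side state at $\pi'$.
\end{enumerate}
Let $\pi^*$ be the last position of $v$. Add a $uv$-chain. Give each state of its last layer self-loops, unobservable to $A_1$, with all labels of $A_2$ except $\pi^*$. The construction takes polynomial time.

Since $uv\notin R$, every observation of $A_2$ that does not contain $\pi^*$ has an alibi in the chain. The other observations of $A_2$ are exactly the words $\bar uw\bar v$, where $\bar u$ lists the positions of $u$ after the first, $\bar v$ lists the positions of $v$, and $w\in\Gamma^{j|y|}$ with $j\ge1$. The traces that produce $\bar uw\bar v$ give $A_1$ exactly the observations $\gamma=\bar u(w,\mu)\bar v$ with $\mu\in\Delta^{|w|}$.

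Such a word $\gamma$ determines the position at every instant, and by (1) all main states at that position belong to the estimate. A run with label $\gamma$ that visits a side state is in side states at all positions in $I$, and so it spells an accepting run of $\Ncal$ on $(w,\mu)$. Conversely, if there is an accepting run, then the estimates contain all side states at the positions of $u$ and $v$, and at least $k$ side states at each instant spent in $y$. Hence
\[
\kappa(\gamma)=\begin{cases}u'\kk^{j|y|}v'\in R&\text{if $\Ncal$ accepts }(w,\mu),\\ uy^jv\notin R&\text{otherwise.}\end{cases}
\]
So $\bar uw\bar v$ has no alibi if and only if $w$ is good. By Lemma~\ref{lem:good}, $G$ fails to be $R$-opaque if and only if a tiling exists. The claim follows from Fact~\ref{fact:tiling}, as $\EXPSPACE$ is closed under complement.
\end{proof}

\begin{theorem}\label{thm:phard}
If a regular pattern $R$ is stable and both $R$ and its complement are infinite, then verifying $R$-opacity is $\PSPACE$-hard.
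\end{theorem}

\begin{proof}
Let $R$ be $c$-stable. Choose $\rho\in R$ with $|\rho|\ge2$, and a word outside $R$ of some length $m\ge\max\{c,2\}$. The word $\kk^m$ is a $c$-raise of the latter, so $\kk^m\notin R$.

Given an NFA that accepts $K\subset\Gamma^*$, take a new letter $\#$ and build in polynomial time an FSA $G'$ that generates the prefix-closed language $\Gamma^*\cup K\#(\Gamma\cup\{\#\})^*$. Its events are fully observed by $A_2$ and unobservable to $A_1$. Let $G$ consist of $G'$, a $\rho$-chain, and a $\kk^m$-chain, with initial states only in the chains. The last layer of the $\rho$-chain has self-loops, unobservable to $A_1$, with all labels in $\Gamma\cup\{\#\}$ for $A_2$. The last layer of the $\kk^m$-chain has transitions, unobservable to both agents, to the states that were initial in $G'$.

Every word over $\Gamma\cup\{\#\}$ is an observation of $A_2$, and $A_2$ sees nothing until a chain has been completed. A trace that completes the first chain has profile $\rho$. A trace that completes the second has profile $\kk^m$, because the states of $G'$ only enlarge an estimate that already has $k$ elements. So the words that have an alibi are exactly those of $L(G')$, and $G$ is $R$-opaque if and only if $K=\Gamma^*$. Apply Fact~\ref{fact:univ}.
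\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:exphard}, and~\ref{thm:phard} complete the proof of Theorem~\ref{thm:main}.

\subsection{Examples}

\begin{example}\label{ex:table}
Table~\ref{tab:ex} applies Theorem~\ref{thm:main} to eight patterns. Each of them is infinite and has an infinite complement.

The first pattern is $1$-stable because a raise creates no letter $\one$. The second and fourth are $1$-stable because every $1$-raise contains the letter $\kk$. The third is $2$-stable: a $2$-raise fills an interval of length at least two with the letter $\two$, so a factor $\one\two\one$ of the result avoids this interval and was already present. For each of the last four patterns, the table gives, for every $c$, a word outside $R$ and a $c$-raise of it in $R$.
\end{example}

\begin{table}[htbp]
\centering\footnotesize
\begin{tabular}{cllll}
\toprule
$k$&$R$&$A_2$ is never sure that $A_1$ \dots&complete for&$c$-raise into $R$\\
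\midrule
2&contains $\one$&knows the state at some instant&$\PSPACE$&\\
2&$\one^+$&knows the state at every instant&$\PSPACE$&\\
2&has a factor $\one\two\one$&has a gap of length one&$\PSPACE$&\\
3&$\two^+$&always has exactly two candidates&$\PSPACE$&\\
\midrule
2&has exactly one $\one$&knows the state at exactly one instant&$\EXPSPACE$&$\one^{c+1}\to\one\two^c$\\
2&has a factor in $\one\two^+\one$&has a gap of some length&$\EXPSPACE$&$\one^{c+2}\to\one\two^c\one$\\
2&$\two^+$&always has at least two candidates&$\EXPSPACE$&$\one^c\to\two^c$\\
3&contains $\two$&sometimes has exactly two candidates&$\EXPSPACE$&$\one^{c+1}\to\three^c\two$\\
\bottomrule
\end{tabular}
\caption{Complexity of verifying $R$-opacity. A gap is a stretch of undetermined states between two determined ones.}
\label{tab:ex}
\end{table}

\begin{remark}\label{rem:menger}
For the pattern $R_{\rm some}$ of Example~\ref{ex:some} there is a simpler tool. View the tracks of $\gamma$ as paths on the vertices $(t,q)$, from the first instant to the last. If $|X_t(\gamma)|\ge2$ for all $t$, then no single vertex meets all these paths. By Menger's theorem \cite{Diestel} two of them are vertex-disjoint, that is, they differ at every instant. The converse is clear.

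Let $D$ be the FSA whose states are the pairs of distinct states of $G$, whose initial states are those pairs in $\Mt_1(\ep)^2$, and in which a letter $a$ moves both components along $\Rightarrow_a$. Then $D$ generates exactly the words with profile in $\two^+$. So $\CC(G,D)$, which has at most $n^3$ states, generates exactly the alibis. Hence $G$ is $R_{\rm some}$-opaque if and only if $\ell_2(L(G))\subset\ell_2(L(\CC(G,D)))$. The powerset construction decides this in time $2^{O(n^3)}$ times a polynomial in the input size.
\end{remark}

\begin{remark}\label{rem:nonfa}
An automaton like $D$ need not exist for other stable patterns. Let $k=3$ and $R=\two^+$. Let $G$ have the states $0,\dots,m$, all initial, and the events $a_1,\dots,a_m$, fully observed by $A_1$. The event $a_i$ is a self-loop at every state except $i$. For $S\subset\llb1,m\rrb$, let $\gamma_S$ list the $a_i$ with $i\notin S$. All estimates for $\gamma_S\gamma_{S'}$ equal $\{0\}\cup(S\cap S')$, so the profile lies in $R$ if and only if $|S\cap S'|=1$.

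Suppose an NFA accepts exactly the observations whose profile is not in $R$. Group the $3^m$ disjoint pairs $(S,S')$ by the state reached after $\gamma_S$ on a chosen accepting run on $\gamma_S\gamma_{S'}$. Any two pairs $(S_1,S'_1)$ and $(S_2,S'_2)$ in one group satisfy $|S_1\cap S'_2|\ne1$. Kaibel and Weltge \cite[proof of Theorem~1]{KW15} showed that a family of disjoint pairs with this property has at most $2^m$ members. So the NFA has at least $(3/2)^m$ states, although $G$ has only $m+1$.
\end{remark}

\section{Conclusion}

We asked how hard it is to verify that one agent can never be sure of a statement about another agent's knowledge of the whole past. For fixed regular statements about the sizes of the bygone-state estimates, counted up to a fixed threshold, the problem is in $\PSPACE$ if the pattern is stable and $\EXPSPACE$-complete otherwise. One algorithm serves all patterns, and it runs in polynomial space whenever any algorithm does.

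Patterns that are finite or have a finite complement are stable, and for these we have proved only the upper bound. We have not classified non-regular patterns, thresholds that are part of the input, or patterns that depend on which states an estimate contains.

\end{document}
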